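# The Exact Scope of Stochastic Common Learning

Claude

*Autonomous unpublished manuscript*

Finitely many agents with a common prior receive private types and then watch a public process. Monderer and Samet proved that, with finitely many types, every nondecreasing sequence of events whose probabilities tend to one almost surely becomes common belief. For arbitrary standard Borel type spaces, we give a condition on the distribution of types that is necessary and sufficient for this to hold under every public process. The condition is that some integrable function outgrow every geometric sequence along every infinite chain of type profiles. It holds, for example, when all agents but one have Poisson types, and it fails for independent geometric types. For countable types and discrete signals, the same condition determines whether the merging of opinions always becomes common belief. *Journal of Economic Literature* Classification Numbers: C72, D82, D83.

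## 1. Introduction

This paper determines how much private information is compatible with common learning from public observations. Two results frame the question, both due to Monderer and Samet (1995). The first is their Common Learning Theorem. If each agent starts with a finite partition and all later information is public, then a nondecreasing sequence of events whose probabilities tend to one almost surely becomes common $p$-belief, for every $p<1$. Nothing is assumed about the law of the public process. The second is an example in which the theorem fails. It has two interlocking infinite partitions and a geometric prior, as in the electronic mail game of Rubinstein (1989). We show that a suitably generalized form of this example is the only obstruction.

Most later work concerns agents who learn a fixed parameter from fresh private signals. Cripps, Ely, Mailath, and Samuelson (2008) proved that individual learning implies common learning when the signals are finite and conditionally i.i.d., and gave a counterexample with infinitely many signals. Frick, Iijima, and Ishii (2023) found the speed of common learning, and Cripps (2024) treated parameters that are only partly identified. Steiner and Stewart (2011) and Cripps, Ely, Mailath, and Samuelson (2013) showed that random delays and serial dependence can prevent common learning. Rospuskova, Tamuz, and Zhang (2026) gave separate necessary and sufficient conditions for a network version. These papers impose structure on the signals in order to allow a continuing flow of private information. Their theorems neither contain ours nor follow from it.

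A second line of work studies a fixed information structure. Morris, Rob, and Shin (1995) analyzed how doubt spreads through higher-order beliefs. Kajii and Morris (1997b) showed that, with $n$ agents and $p<1/n$, an event of sufficiently high probability is common $p$-belief with high probability, whatever the partitions. Our concern is with $p$ close to one, where the partitions matter. We know of no earlier result that identifies what should replace finiteness in the Common Learning Theorem.

We keep the model of Monderer and Samet, but allow types and signals to lie in arbitrary standard Borel spaces. A *chain* is a sequence of type profiles in which each two consecutive profiles share a type that has not appeared before them. Our main theorem says that common learning holds under every public process if and only if the prior admits no infinite random chain whose $j$th profile has a density, relative to the prior, that is at most exponential in $j$. Equivalently, some integrable function outgrows every geometric sequence along every infinite chain. When the condition fails, suitable binary public signals prevent common learning. The condition concerns all processes at once, and a particular process may produce common learning even when it fails.

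As an illustration, consider two dealers who each count, in private, the orders received before the market opens, and who afterwards follow the same public news. Suppose the first dealer's count is Poisson. Then common learning occurs whatever the second dealer knows and whatever the news is. Suppose instead that the counts are independent and geometric. Then there is a news process, correlated with the counts, under which the dealers forever fail to attain common belief in a sequence of increasingly certain events, with positive probability. The number of types is infinite in both cases. What separates them is the rate at which types become unlikely.

The proof borrows the infection argument of the papers cited above and two ideas from analysis. One is the iteration of a maximal operator, due to Rubio de Francia (1984), which lets us control all dates and all orders of belief with one function. The other is the description of negligible families of paths by an integrable function (Fuglede, 1957), together with its dual description by random paths (Ambrosio, Di Marino, and Savaré, 2015). The duality theorem that we actually apply is Kellerer's (1984).

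## 2. The Chain Theorem

Let $I$ be a set of $n\ge2$ agents. Agent $i$ has a standard Borel space of types $\Theta_i$, and $\nu$ is a probability measure on the set of profiles $\Theta=\prod_i\Theta_i$. A *model for $\nu$* consists of a standard Borel probability space $(\Omega,\Sigma,\mu)$, a random profile $X=(X_i)_{i\in I}$ with law $\nu$, and public signals $f^1,f^2,\dots$ with values in standard Borel spaces. The signals may depend on $X$ and on each other in any way. The assumption on $\Omega$ costs nothing, since each statement below involves countably many random variables and $\Omega$ can be replaced by the space of their values.

At time $t$ agent $i$ has observed $Y_i^t=(X_i,f^1,\dots,f^t)$. His posterior $\mu_i^t(\omega)$ is a regular conditional probability given $Y_i^t$, chosen to depend on $\omega$ only through $Y_i^t(\omega)$. Following Monderer and Samet (1989), and Kajii and Morris (1997a) for uncountable spaces, put

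$$B_{t,i}^p(E)=\{\omega:\mu_i^t(\omega)(E)\ge p\},\qquad B_t^p(E)=\bigcap_{i\in I}B_{t,i}^p(E),\qquad C_t^p(E)=\bigcap_{l\ge1}(B_t^p)^l(E).$$

Another version of the posteriors changes these events only by null sets.

*Common learning holds* in a model if, for every $0<p<1$ and every nondecreasing sequence of events $(S_t)$ with $\mu(S_t)\to1$, almost every $\omega$ belongs to $C_t^p(S_t)$ for all large $t$.

A *chain* is a finite or infinite sequence of profiles $x^0,x^1,\dots$, together with agents $i_1,i_2,\dots$, such that for each $j\ge1$

$$x^j_{i_j}=x^{j-1}_{i_j}\qquad\text{and}\qquad x^j_{i_j}\ne x^a_{i_j}\quad\text{for all }a\le j-2. \tag{1}$$

The shared type $x^j_{i_j}$ is the $j$th *link*, and the *length* of a finite chain is its number of links. By (1), consecutive links belong to different agents, and the links of any one agent are distinct. A random chain, with profiles $\xi^j$ and agents $\iota_j$, is *$K$-bounded* if

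$$\Pr(\xi^j\in A)\le K^{j+1}\nu(A)\qquad\text{for all }j\text{ and all Borel }A\subseteq\Theta.$$

**The Chain Theorem.** *The following are equivalent.*

(a) *Common learning holds in every model for $\nu$.*

(b) *There is a Borel function $L:\Theta\to[0,\infty]$ with $\int L\,d\nu<\infty$ such that $\sup_j L(x^j)^{1/(j+1)}=\infty$ along every infinite chain.*

(c) *There is no $K$-bounded infinite random chain, for any finite $K$.*

*If these conditions fail, there are a model for $\nu$ with binary signals, a nondecreasing sequence $(S_t)$ with $\mu(S_t)\to1$, and $p<1$, such that with positive probability $\omega\notin C_t^p(S_t)$ for all large $t$.*

With finitely many types there are no infinite chains, so (b) holds with $L=0$. This is the Common Learning Theorem.

The proof rests on four lemmata. The first turns a failure of common belief into a long chain. We state it for general observations, which will be useful in Section 3.

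**Lemma 1.** *Let the $Y_i^t$ be any standard Borel valued random variables such that $\sigma(Y_i^t)$ is nondecreasing in $t$, and define beliefs from them as above. Let $g:\Omega\to[0,\infty]$ be integrable, let $(S_t)$ be nondecreasing with $\mu(S_t)\to1$, and let $0<p<1$. Then for almost every $\omega$ there is a finite $K$ with the following property. For each $k$, at every sufficiently late time $t$ at which $\omega\notin C_t^p(S_t)$, there are states $\omega_0=\omega,\omega_1,\dots,\omega_k$ such that the profiles $(Y_i^t(\omega_j))_{i\in I}$ form a chain and $g(\omega_j)\le K^{j+1}$ for all $j\le k$.*

*Proof.* Outside a Borel null set $N$, each posterior $\mu_i^t(\omega)$ is concentrated on $\{Y_i^t=Y_i^t(\omega)\}$. Choose $t_1<t_2<\cdots$ with $\mu(\Omega\setminus S_{t_m})\le4^{-m}$. Let $h=\infty$ on $N$, and elsewhere let

$$h=1+\sqrt g+\sum_{m\ge1}1_{\Omega\setminus S_{t_m}}.$$

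Then $h\in L^2(\mu)$, and $h\ge m$ outside $S_t$ whenever $t\ge t_m$.

For Borel $u\ge0$ define $Mu(\omega)=\sup_{i,t}\int u\,d\mu_i^t(\omega)$. Doob's inequality, applied to each agent, gives $\|Mu\|_2\le2n\|u\|_2$. Hence

$$U=\sum_{l\ge0}(4n)^{-l}M^lh$$

is finite almost surely. Moreover $U\ge h$, and for every $\omega$, $i$, and $t$,

$$\int U\,d\mu_i^t(\omega)\le\sum_{l\ge0}(4n)^{-l}M^{l+1}h(\omega)\le4nU(\omega). \tag{2}$$

Fix $\omega$ with $U(\omega)<\infty$, and put $K=\big(4nU(\omega)/(1-p)\big)^2$. Suppose that $\omega\notin C_t^p(S_t)$. Let $E_0=S_t$ and $E_{l+1}=B_t^p(E_l)$. For a state $\omega'$, let $\rho_i(\omega')$ be the least $l\ge0$ with $\mu_i^t(\omega')(E_l)<p$, or $\infty$ if there is none, and let $\rho=\min_i\rho_i$. The number $\rho_i(\omega')$ depends only on $Y_i^t(\omega')$. Also, $\omega'\notin E_{l+1}$ implies $\rho(\omega')\le l$. In particular $\rho(\omega)<\infty$.

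Set $\omega_0=\omega$. Suppose $\omega_{j-1}$ has been chosen with $U(\omega_{j-1})<\infty$ and $l=\rho(\omega_{j-1})<\infty$. Let $i_j$ be an agent with $\rho_{i_j}(\omega_{j-1})=l$. His posterior at $\omega_{j-1}$ gives probability more than $1-p$ to $\Omega\setminus E_l$. By (2), it gives probability at most $1-p$ to the states where $U$ exceeds $4nU(\omega_{j-1})/(1-p)$. Since $\omega_{j-1}\notin N$, there is therefore a state $\omega_j$ with

$$\omega_j\notin E_l,\qquad Y_{i_j}^t(\omega_j)=Y_{i_j}^t(\omega_{j-1}),\qquad U(\omega_j)\le\frac{4n}{1-p}\,U(\omega_{j-1}).$$

If $l=0$ we stop. Otherwise $\rho(\omega_j)<l$ and we continue. The construction thus ends at a state $\omega_{k'}\notin S_t$.

For $a\le j-2$ we have

$$\rho_{i_j}(\omega_j)=\rho(\omega_{j-1})<\rho(\omega_a)\le\rho_{i_j}(\omega_a),$$

so $Y_{i_j}^t(\omega_j)\ne Y_{i_j}^t(\omega_a)$. The profiles of observations therefore form a chain, and $g(\omega_j)\le U(\omega_j)^2\le K^{j+1}$. Finally, if $t\ge t_m$, then $m^2\le U(\omega_{k'})^2\le K^{k'+1}$. So $k'\ge k$ once $t$ is large enough, and we keep the first $k$ links. ∎

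The next lemma passes from long chains to an infinite one. A weak limit does not suffice when types are uncountable, because distinct links may merge in the limit. We prevent this by resampling.

**Lemma 2.** *If for some $K$ there are $K$-bounded random chains of every finite length, then there is a $K$-bounded infinite random chain.*

*Proof.* Say that probability measures $Q_k$ are *controlled* by a probability measure $P$ if for each $\varepsilon>0$ there is $D_\varepsilon$ such that $Q_k(A)\le D_\varepsilon P(A)+\varepsilon$ for all $k$ and all Borel $A$. In that case $Q_k\ll P$, and $\int u\,dQ_k\le D_\varepsilon\int u\,dP+\varepsilon$ whenever $0\le u\le1$. The densities are uniformly integrable, so by the Dunford–Pettis theorem a subsequence of $(Q_k)$ converges on every Borel set to a probability measure.

Take a $K$-bounded random chain of each length $k$. We modify these chains in stages $j=1,2,\dots$. Stage $j$ acts on those with $k\ge j$ and produces random chains again. It preserves the law of $(\xi^0,\iota_1,\dots,\xi^{j-1},\iota_j)$ and the law of each single profile. After it, the laws of the segments $(\xi^0,\iota_1,\dots,\xi^j)$, for $k\ge j$, are controlled by one measure. For $j=0$ this last property holds at the outset, with the measure $\nu$.

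To describe stage $j$, write

$$s=(\xi^0,\iota_1,\dots,\xi^{j-1},\iota_j),\qquad z=(\xi^j,\iota_{j+1},\dots,\xi^k),\qquad v=(\iota_j,\xi^{j-1}_{\iota_j}).$$

By the previous stage and the finiteness of $I$, the laws $Q_k$ of $s$ are controlled by some $P$. For each $a<j$ and $i\in I$, choose Borel functions $\varphi_{a,i,m}(v)$, $m\ge1$, whose values include every atom of the conditional distribution of $\xi_i^a$ given $v$ under $P$. (Identify $\Theta_i$ with a Borel subset of $[0,1]$ and take the quantiles at rational levels.) Let $\sigma_{a,i}$ be the least $m$ with $\xi_i^a=\varphi_{a,i,m}(v)$, or $0$ if there is none. The label $\sigma=(\sigma_{a,i})$ takes countably many values and is the same function of $s$ for every $k$.

Put $y=(v,\sigma)$. Replace the law of $(s,z)$ by the law under which $s$ and $(y,z)$ keep their distributions, while $s$ and $z$ are independent given $y$.

We check first that the result is almost surely a chain. The requirements in (1) can be expressed through $s$ alone or through $(y,z)$ alone, except for

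$$\xi_i^l\ne\xi_i^a\qquad\text{when }\iota_l=i\text{ and }a<j<l.$$

If $\sigma_{a,i}=m\ge1$, this reads $\xi_i^l\ne\varphi_{a,i,m}(v)$, which is a property of $(y,z)$ and is preserved. Suppose $\sigma_{a,i}=0$. Since $Q_k\ll P$ and the label is countably valued, $Q_k(\cdot\mid y)\ll P(\cdot\mid v)$ almost surely. The conditional distribution of $\xi_i^a$ given $y$ avoids the atoms of its $P$-distribution given $v$, so it is nonatomic. Given $y$, the variable $\xi_i^a$ is independent of $z$. Equality therefore has probability zero.

We check next that the new laws $Q_k'$ of $(s,\xi^j)$ are controlled. Let $\bar\nu$ be the measure on pairs $v=(i,\theta_i)$ that equals the marginal of $\nu$ on each $\{i\}\times\Theta_i$. Its total mass is $n$. Let $\nu(\cdot\mid v)$ be the conditional distribution of $\nu$ given $x_i=\theta_i$. Since $v=(\iota_j,\xi^j_{\iota_j})$, $K$-boundedness gives, for each label $c$,

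$$\Pr(\sigma=c,\ v\in dv,\ \xi^j\in dx)\le K^{j+1}\,\bar\nu(dv)\,\nu(dx\mid v).$$

Let $w_{k,c}$ be the density of $\Pr(\sigma=c,\ v\in\cdot)$ with respect to $\bar\nu$. Almost surely, the conditional law of $\xi^j$ given $y=(v,c)$ is then at most $K^{j+1}\nu(\cdot\mid v)/w_{k,c}(v)$.

Given $\varepsilon>0$, control by $P$ yields a finite set $\Lambda$ of labels with $Q_k(\sigma\notin\Lambda)\le\varepsilon$ for all $k$. Put $\eta=\varepsilon/(n|\Lambda|)$ and $D=K^{j+1}/\eta$. The event that $\sigma\in\Lambda$ and $w_{k,\sigma}(v)<\eta$ has probability at most $\varepsilon$. So, outside a set of $s$ of probability $2\varepsilon$, the new conditional law of $\xi^j$ given $s$ is at most $D\,\nu(\cdot\mid v)$. For a Borel set $A$ with sections $A_s$ it follows that

$$Q_k'(A)\le2\varepsilon+\int\min\{1,D\,\nu(A_s\mid v)\}\,dQ_k\le3\varepsilon+D_\varepsilon D\int\nu(A_s\mid v)\,dP.$$

Thus the $Q_k'$ are controlled by $P(ds)\,\nu(dx\mid v)$. This completes stage $j$.

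Apply stages $1,\dots,k$ to the chain of length $k$. Stages after the $j$th do not change the law of the initial segment of length $j$. Along a diagonal subsequence of lengths, the law of each initial segment therefore converges on every Borel set. The limits are consistent, are carried by chains, and are $K$-bounded. Kolmogorov's extension theorem gives the infinite random chain. ∎

The third lemma uses the following case of Kellerer's duality theorem (Kellerer, 1984, Lemma 1.8(a) and Corollary 2.18; it is restated in Section 2 of Beiglböck, Goldstern, Maresch, and Schachermayer, 2009). Let $\lambda_0,\dots,\lambda_k$ be probability measures on standard Borel spaces, and let $\Gamma$ be a Borel subset of their product. Then the supremum of $\pi(\Gamma)$, over probability measures $\pi$ with marginals $\lambda_j$, equals the infimum of $\sum_j\int\chi_j\,d\lambda_j$, over Borel functions $0\le\chi_j\le1$ with $\sum_j\chi_j(x^j)\ge1$ on $\Gamma$.

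**Lemma 3.** *If* (c) *holds, there is a $\nu$-integrable Borel function $L:\Theta\to[0,\infty]$ with the following property. For each finite $K$ there is $k$ such that no chain of length $k$ satisfies $L(x^j)\le K^{j+1}$ for all $j\le k$.*

*Proof.* Fix an integer $r\ge1$ and put $H=2^{r+1}r$. By Lemma 2 there is $k\ge1$ for which no random chain of length $k$ is $H$-bounded. Let $\Gamma\subseteq\Theta^{k+1}$ be the Borel set of sequences that form a chain for some choice of agents. The agents can be chosen measurably. Adjoin a point $*$ to $\Theta$, put $R=H^{k+1}$, and let $\lambda_j$ equal $H^{j+1}\nu/R$ on $\Theta$, with the remaining mass on $*$.

If a measure $\pi$ with these marginals had $\pi(\Gamma)\ge1/R$, then $\pi(\cdot\mid\Gamma)$ would be the law of an $H$-bounded random chain. The supremum in Kellerer's theorem is thus at most $1/R$. Hence there are Borel functions $\chi_j\ge0$ with

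$$\sum_{j=0}^k\chi_j(x^j)\ge1\ \text{ on }\Gamma,\qquad\sum_{j=0}^kH^{j+1}\int\chi_j\,d\nu\le2.$$

Put $\ell_r=\sum_{j=0}^k(2r)^{j+1}\chi_j$. Then $\int\ell_r\,d\nu\le2^{1-r}$. A chain of length $k$ with $\ell_r(x^j)\le r^{j+1}$ for all $j$ would have $\chi_j(x^j)\le2^{-j-1}$ for all $j$, and these numbers sum to less than one. So no such chain exists, and $L=\sum_r\ell_r$ has the required property. ∎

**Lemma 4.** *If* (c) *fails, there are a model for $\nu$ with binary signals, a nondecreasing sequence $(S_t)$ with $\mu(S_t)\to1$, and $p<1$, such that with positive probability $\omega\notin C_t^p(S_t)$ for all large $t$.*

*Proof.* Let $\xi=(\xi^0,\iota_1,\xi^1,\dots)$ be a $K$-bounded infinite random chain. Necessarily $K\ge1$. Put $\delta=1/(2K)$ and $\gamma=1/(4K)$. Let $J$ and $Z\in\{0,1\}$ be independent of each other and of $\xi$, with

$$\Pr(J=j)=(1-\delta)\delta^j\quad(j\ge0),\qquad\Pr(Z=1)=\gamma.$$

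The law $\lambda$ of $\xi^J$ is at most $2K\nu$, so $(\nu-\gamma\lambda)/(1-\gamma)$ is a probability measure. Let $X=\xi^J$ when $Z=1$, and let $X$ be an independent draw from this measure when $Z=0$. Then $X$ has law $\nu$.

The signals will describe the chain and say nothing about the position $J$. For each $i$ fix a countable family of Borel sets that separates the points of $\Theta_i$ and is closed under complements. List the events $\{\iota_j=i\}$ and $\{\xi_i^j\in A\}$, for all $i$ and $j$ and all $A$ in the $i$th family. Let $f^1=Z$, and let $f^2,f^3,\dots$ be the indicators of the listed events, each multiplied by $Z$.

A *cell* at time $t$ is an atom of the partition generated by $f^1,\dots,f^t$. Call a cell *$k$-good* if on it $Z=1$, the agents $\iota_1,\dots,\iota_k$ are constant, and for each $1\le j\le k$ there is a Borel set $A_j$ such that throughout the cell

$$\xi^j_{\iota_j}\in A_j,\qquad\xi^a_{\iota_j}\notin A_j\quad\text{for all }a\le j-2. \tag{3}$$

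Subcells of a $k$-good cell are $k$-good. Each of the finitely many inequalities in (1) with $j\le k$ is eventually witnessed by the signals, and we can take $A_j$ to be the intersection of the witnessing sets. So almost every state with $Z=1$ eventually lies in a $k$-good cell. Choose $t_1<t_2<\cdots$ such that the states with $Z=1$ whose cell at time $t_k$ is not $k$-good have probability at most $2^{-k}$. Set

$$S_t=\{Z=0\}\cup\{J<k\}\qquad\text{for }t_k\le t<t_{k+1},$$

and $S_t=\{Z=0\}$ for $t<t_1$. This sequence is nondecreasing and $\mu(S_t)\to1$. Choose $p<1$ with $2p-1>1/(1+\delta)$.

Fix $t_k\le t<t_{k+1}$ and a $k$-good cell $F$ at time $t$ of positive probability. Write $C=C_t^p(S_t)$ and $G=C\cap S_t$. Up to null sets each $B^p_{t,i}$ is idempotent, so the events $(B_t^p)^l(S_t)$ decrease in $l\ge1$. Almost everywhere on $C$, each agent therefore gives probability at least $p$ to $C$, at least $p$ to $S_t$, and at least $2p-1$ to $G$.

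We show by downward induction on $j$ that $G\cap F\cap\{J\ge j\}$ is null. For $j=k$ this follows from the definition of $S_t$. Suppose it holds for some $1\le j\le k$, and let $i$ be the value of $\iota_j$ on $F$. On $F$ we have $\xi_i^j=\xi_i^{j-1}$, and $J$ is independent of $(Z,\xi)$. Hence, for every Borel $A\subseteq\Theta_i$,

$$\mu(F,\ X_i\in A,\ J=j)=\delta\,\mu(F,\ X_i\in A,\ J=j-1).$$

Almost everywhere on $F$, agent $i$ thus gives probability at most $1/(1+\delta)$ to $\{J=j-1\}$. On $F\cap\{X_i\in A_j\}$ he knows, by (3), that $J\ge j-1$. By the induction hypothesis he there gives probability at most $1/(1+\delta)<2p-1$ to $G$. So $F\cap\{X_i\in A_j\}$ is disjoint from $C$, up to a null set. It contains $F\cap\{J=j-1\}$, which completes the induction.

Thus $G\cap F$ is null. Almost everywhere on $F$ the agents give probability zero to $G$, so $C\cap F$ is null as well. By the Borel–Cantelli lemma, almost every state with $Z=1$ lies in a $k$-good cell at time $t_k$ for all large $k$. Almost every such state is therefore outside $C_t^p(S_t)$ for all large $t$. ∎

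*Proof of the Chain Theorem.* Assume (b), and suppose there is a $K$-bounded infinite random chain. Then

$$E\sum_j(2K)^{-j-1}L(\xi^j)\le\int L\,d\nu<\infty.$$

So $\sup_jL(\xi^j)^{1/(j+1)}$ is finite almost surely, contrary to (b). Hence (b) implies (c).

Assume (c), and take $L$ from Lemma 3. It satisfies (b). To prove (a), apply Lemma 1 with $g=L(X)$. Consecutive states in the conclusion of that lemma share some agent's observation, so all the states $\omega_j$ have the same public history. The type profiles $X(\omega_j)$ therefore form a chain, and $L(X(\omega_j))\le K^{j+1}$. For almost every $\omega$, a failure of $\omega\in C_t^p(S_t)$ at infinitely many times would thus give such chains of every length, with one fixed $K$. Lemma 3 excludes this, so (a) holds.

Lemma 4 shows that (a) implies (c), and it proves the last assertion. ∎

For many priors one need only examine individual chains.

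**Corollary.** *Suppose that $\Theta$ is countable and $\sum_x\nu(x)^\alpha<\infty$ for some $0<\alpha<1$. Then common learning holds in every model for $\nu$ if and only if there is no infinite chain with $\inf_j\nu(x^j)^{1/(j+1)}>0$.*

*Proof.* Such a chain, regarded as a random chain, is $K$-bounded for some $K$. If none exists, then $L(x)=\nu(x)^{\alpha-1}$, taken to be $\infty$ where $\nu(x)=0$, satisfies (b). ∎

The summability assumption cannot be dropped. Take a rooted tree in which each vertex at depth $j$ has $2^j$ children. Let the vertices at even and at odd depths be the types of two agents. Let the edges from depth $j$ to depth $j+1$ be the profiles of positive probability, sharing the mass $2^{-j-1}$ equally. An infinite chain of edges eventually moves away from the root, so its probabilities decay faster than geometrically. Yet the uniformly random path from the root is $2$-bounded, and (a) fails.

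The theorem also locates the boundary in the example of Monderer and Samet. There the states are $k=0,1,\dots$, and the two types are $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Give state $k$ any probability $a_k>0$. The infinite chains in the support are the sequences $k_0,k_0+1,\dots$, and a random chain equals one of them with positive probability. So (c) holds exactly when $\inf_ka_k^{1/(k+1)}=0$. It fails for their geometric prior. With the same partitions and $a_k$ proportional to $1/k!$, common learning holds under every public process.

Finally, (c) fails whenever two agents have real types with a joint density. Draw $\xi^0$ from $\nu$. Then repeatedly redraw the profile from $\nu$, conditionally on the current type of one of these two agents, alternating between them. Each new link is drawn from a nonatomic distribution, so the result is almost surely a chain, and it is $1$-bounded.

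## 3. Common Learning with Given Marginals

We now ask what can be concluded from the distribution $\nu_i$ of each agent's type, with no knowledge of how the types are correlated. Let

$$\tau_i(m)=\min\{\nu_i(\Theta_i\setminus A):|A|\le m\}$$

be the probability left over after agent $i$'s $m$ most likely types. Let $\tau(m)$ be the second largest of the $n$ numbers $\tau_i(m)$, counted with multiplicity.

The sufficient condition below also allows an agent to learn his type over time. Say that *types arrive gradually* if

$$Y_i^t=\big(\psi_i^t(X_i,f^1,\dots,f^t),\,f^1,\dots,f^t\big)$$

for Borel maps $\psi_i^t$ into standard Borel spaces, and $\sigma(Y_i^t)$ is nondecreasing in $t$. For instance, a type may consist of a private message and the date on which it is delivered. The model of Section 2 is the case $\psi_i^t=X_i$.

**Theorem 1.** *For given marginals $(\nu_i)_{i\in I}$, the following are equivalent.*

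(i) $\inf_{m\ge1}\tau(m)^{1/m}=0$.

(ii) *Common learning holds in every model for every $\nu$ with these marginals, even when types arrive gradually.*

(iii) *Common learning holds in every model for the product measure $\bigotimes_i\nu_i$.*

*Proof.* Assume (i). For each integer $r\ge1$ choose $m=m_r$ with

$$\tau(m)^{1/m}\le\frac{2^{-r}}{n(2r)^{2n+1}}.$$

There are an agent $e$ and, for each $i\ne e$, a set $A_i$ of at most $m$ types with $\nu_i(\Theta_i\setminus A_i)\le\tau(m)$. Put $\ell_r(x)=(2r)^{2nm+1}$ if $x_i\notin A_i$ for some $i\ne e$, and $\ell_r(x)=0$ otherwise. Then $\int\ell_r\,d\nu\le2^{-r}$, so $g=\sum_r\ell_r(X)$ is integrable.

Let $\omega$ and $K$ be as in Lemma 1, and suppose $\omega\notin C_t^p(S_t)$ infinitely often. Take $r\ge K$, and obtain from the lemma states $\omega_0,\dots,\omega_k$ with $k=2nm_r$. They share one public history, so distinct observations of an agent at these states come from distinct types. Since consecutive links belong to different agents, at least $nm_r$ links belong to agents other than $e$. One such agent $i$ has more than $m_r$ links, and hence $X_i(\omega_j)\notin A_i$ for some $j\le k$. Then $g(\omega_j)\ge(2r)^{k+1}>K^{j+1}$, a contradiction. This proves (ii), and (ii) implies (iii).

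Suppose that (i) fails, so that $\tau(m)\ge\delta^m$ for all $m\ge0$ and some $0<\delta\le1$. For each $m$, at least two agents satisfy $\tau_i(m)\ge\delta^m$. We can therefore choose agents $i_1,i_2,\dots$ with $i_{j+1}\ne i_j$ and $\tau_{i_j}(j-1)\ge\delta^{j-1}$.

Draw $\xi^0$ from the product measure. Given $\xi^0,\dots,\xi^{j-1}$, form $\xi^j$ as follows. Copy coordinate $i_j$ from $\xi^{j-1}$. Draw coordinate $i=i_{j+1}$ from $\nu_i$ conditioned on avoiding $\xi_i^0,\dots,\xi_i^{j-1}$, an event of probability at least $\delta^j$. Draw the remaining coordinates independently from their marginals.

The result is an infinite chain. For $j\ge1$, the copied coordinate has law at most $\delta^{-(j-1)}\nu_{i_j}$. Given the past, the other coordinates have joint law at most $\delta^{-j}\bigotimes_{i\ne i_j}\nu_i$. So the chain is $\delta^{-2}$-bounded for the product measure, and (iii) fails by the Chain Theorem. ∎

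A Poisson type with mean $b$ has $\tau_i(m)\le b^m/m!$. Condition (i) therefore holds if each agent, with one possible exception, has a Poisson type or finitely many types. The exceptional agent's information is unrestricted. A geometric type has $\tau_i(m)=q^m$ for some $0<q<1$, so (i) fails if two agents have geometric types. This proves the claims about the dealers in the Introduction.

## 4. Common Learning of the Future

Monderer and Samet used their theorem to show that agents come to commonly believe that their forecasts agree. One might hope that this conclusion, which concerns one natural sequence of events, needs less than the condition of the Chain Theorem. For countable types and discrete signals we show that it needs exactly that condition.

We return to the observations of Section 2. Let $d_t(\omega)$ be the supremum of $|\mu_i^t(\omega)(E)-\mu_{i'}^t(\omega)(E)|$ over all agents $i,i'$ and all events $E\in\sigma(f^1,f^2,\dots)$. Let

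$$A_t^\varepsilon=\{\omega:d_s(\omega)\le\varepsilon\text{ for all }s\ge t\}.$$

Monderer and Samet measure agreement by likelihood ratios, and a small total variation distance gives agreement in their sense. Indeed, if two laws of the process are within $\varepsilon$, then stopping at the first exit shows that their likelihood ratio leaves $(e^{-\eta},e^{\eta})$ with probability at most $2\varepsilon/(1-e^{-\eta})$ under either law.

**Theorem 2.** *Let $\Theta$ be countable, and consider models with discrete signals.*

(i) *If $\nu$ satisfies the conditions of the Chain Theorem, then in every such model, for all $\varepsilon>0$ and $0<p<1$, almost every $\omega$ belongs to $A_t^\varepsilon\cap C_t^p(A_t^\varepsilon)$ for all large $t$.*

(ii) *If it does not, there are such a model and $p<1$ for which, with positive probability, $\omega\notin C_t^p(A_t^{1/5})$ for all large $t$.*

*Proof.* We use the theorem of Blackwell and Dubins (1962). If $Q\ll P$ are laws of a discrete process, then $Q$-almost surely the total variation distance between their conditional distributions given the first $t$ signals tends to zero. Let $P$ be the law of the public process and $Q$ its law given a type of positive probability. There are countably many types, so $d_t\to0$ almost surely. The events $A_t^\varepsilon$ thus increase to an event of probability one, and (i) follows from the Chain Theorem.

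For (ii), take $\xi$, $J$, $Z$, $X$, and $\delta\le1/2$ as in the proof of Lemma 4, and add an independent fair coin $W\in\{0,1\}$. The signal $f^t$ reveals $Z$. When $Z=1$ it also reveals the segment $(\xi^0,\iota_1,\dots,\xi^{t+2})$, and it rings a bell if $W=1$ and $J=t-1$. These signals are discrete.

Let $F$ be a cell of positive probability at time $t$, on which $Z=1$ and the bell has not rung. Given $F$, the probability of $J=j$ is proportional to $\delta^j/2$ for $j<t$ and to $\delta^j$ for $j\ge t$. Let $1\le j\le t+2$. At the states of $F$ with $J\in\{j-1,j\}$, the type of agent $\iota_j$ is the $j$th link, and by (1) he knows that $J\ge j-1$. His information set has weight at most $\delta^{j-1}/(1-\delta)$. He therefore gives probability at least

$$\beta=\delta(1-\delta)/2$$

to $F\cap\{J=j\}$.

Consider the states of $F$ with $J=t+1$. Agent $\iota_{t+1}$ gives probability at least $(1-\delta)/2\ge1/4$ to $\{J=t,\ W=1\}$, and so to the bell ringing at time $t+1$. Agent $\iota_{t+2}$ knows that $J\ge t+1$ and gives this event probability zero. Thus $F\cap\{J=t+1\}$ is disjoint from $A_t^{1/5}$, up to a null set.

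Take $1-\beta<p<1$. By downward induction, $F\cap\{J=j\}$ is disjoint from $(B_t^p)^{t+1-j}(A_t^{1/5})$, up to a null set, for $j=t,t-1,\dots,0$. On the event $\{Z=1,\ W=0\}$ the bell never rings. Almost every state in this event is therefore outside $C_t^p(A_t^{1/5})$ for all $t\ge\max\{J,1\}$. ∎
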